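# Towards Understanding Why Gradient Descent Blows Up on Complex-Reaction Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Complex-reaction networks were proposed with the suggestion that they are easier to optimize than real-valued networks. Their zReLU activation is holomorphic outside a null set, but it jumps on that set, and backpropagation does not see the jumps. We ask whether gradient descent on such a network decreases the loss at all. For wide networks with one hidden layer, we prove that the jumps add a leading-order term to the neural tangent kernel and make it indefinite. As a result, the exponential loss can exceed any prescribed level within a fixed training time, for arbitrarily small step sizes and on as few as four examples. Among activations that gate their input by finitely many phase sectors, only the half-plane gate has a positive semidefinite kernel. For $N$ random inputs on the unit sphere of $\mathbb C^d$, the transition occurs at $N\asymp d^{10}$: every labeling is learned if $N\le d^{10}/2100$, and some labeling causes blow-up if $N\ge d^{10}/250$.

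## 1 Introduction

Over-parameterization makes real-valued networks easy to train. A wide network evolves according to its neural tangent kernel [7]. This kernel is a Gram matrix of gradients, and it is positive definite for ReLU networks on non-parallel inputs. Gradient descent therefore fits arbitrary labels [1, 2].

For complex-valued networks, a common counterpart of ReLU is zReLU, which keeps its input when the phase lies in a given set and returns zero otherwise [6, 11]. Zhang, Gao and Zhou [16] built *complex-reaction networks* on a two-quadrant zReLU. They derived the gradient dynamics of the exponential loss from the piecewise holomorphy of this activation, and suggested that optima are easier to find than in real-valued networks. More generally, almost-everywhere differentiability is regarded as sufficient for training zReLU, as it is for ReLU [8].

Later theory has not examined the effect of the jumps on wide networks. Tan et al. [10] extended the tangent kernel to complex-valued networks, where it remains a Gram matrix of gradients. Wu et al. [13, 14] obtained convergence rates for a single complex-valued neuron. The closest work concerns surrogate gradients for real activations. Yin et al. [15] showed that a poor surrogate can destabilize training. Eilers et al. [3] introduced a kernel that pairs the true derivative with the one used by the algorithm, and our kernel follows their principle. Their training theorem assumes a Lipschitz activation and a positive definite symmetrized kernel. For activations with jumps, they support the kernel description by simulation. Both assumptions fail for zReLU.

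This work asks whether the gradient dynamics of a complex-reaction network actually descend. Our contributions are the following.

- We analyze the discontinuous training process directly. It follows an explicit kernel up to a self-interaction that we bound by an explicit constant. This yields criteria for convergence and for finite-time blow-up.
- We prove that the kernel is positive semidefinite only for a half-plane gate. Every other gate blows up on a classification task defined by one monomial.
- We show that the critical sample size for zReLU on random inputs is $\Theta(d^{10})$, and determine its constant within a factor of $8.4$.

Section 2 fixes the model, Sections 3–5 give the three results, and Section 6 concludes. The longer calculations are in the appendix. No theorem of [16] is used.

## 2 Complex-Reaction Networks

A *gate* is a nonconstant function $\chi:\mathbb C\to\{0,1\}$ of the phase that is constant between finitely many jump rays $\arg z=\alpha_1,\dots,\alpha_r$. Its values on the rays are arbitrary. Let $\Delta_l=\pm1$ be its counterclockwise jump at $\alpha_l$, and let $c_n$ be its Fourier coefficients, so that

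$$2\pi \mathbf i\, n\,c_n=\sum_{l=1}^r\Delta_le^{-\mathbf in\alpha_l}.\tag{1}$$

The activation is $\sigma(z)=z\chi(z)$. By *zReLU* we mean the gate of [16], which is open on the first and third quadrants. The gate of [6] is open on the first quadrant only.

We study the network

$$f(\boldsymbol x)=\frac1{\sqrt m}\sum_{j=1}^m\operatorname{Re}\big[v_j\,\sigma(\boldsymbol w_j^\top\boldsymbol x)\big],\qquad \boldsymbol x\in\mathbb C^d,\quad d\ge2,$$

with independent initial weights $\boldsymbol w_j\sim\mathcal{CN}(0,\mathbf I)$ and $v_j\sim\mathcal{CN}(0,\beta)$, where $\beta>0$. The standard choice is $\beta=1$.

A training set consists of unit vectors $\boldsymbol x_1,\dots,\boldsymbol x_N$ and labels $y_i=\pm1$. We put $\rho_{ik}=\boldsymbol x_i^\top\bar{\boldsymbol x}_k$ and always assume $|\rho_{ik}|<1$ for $i\ne k$. The margins are $u_i=y_if(\boldsymbol x_i)$, and the loss is $L=\frac1N\sum_ie^{-u_i}$.

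Write $z_{ji}=\boldsymbol w_j^\top\boldsymbol x_i$. Gradient descent with step size $\eta$ performs the simultaneous updates

$$\boldsymbol w_j\leftarrow\boldsymbol w_j+\frac{\bar v_j}{\sqrt m}\sum_ia_iy_i\chi(z_{ji})\bar{\boldsymbol x}_i,\qquad v_j\leftarrow v_j+\frac1{\sqrt m}\sum_ia_iy_i\overline{\sigma(z_{ji})},\tag{2}$$

where $a_i=a_i(t)=\frac\eta Ne^{-u_i(t)}$ at step $t$. This uses the exact gradient whenever no $z_{ji}$ lies on a ray. It discretizes the gradient flow that [16] writes in norm and direction coordinates.

**Definition 1.** Fix a training set. Probabilities below refer to the initialization.

i) Training **succeeds** if every $\varepsilon>0$ admits a constant $C$ with the following property. For every $T$ there is $\eta_0>0$ such that, for all large $m$, with probability at least $1-\varepsilon$,
$$\frac1t\sum_{s<t}L(s)\le \frac{C\log(2+\eta t)}{\eta t}\qquad\text{for all }\eta\le\eta_0\text{ and }1\le t\le T/\eta .$$

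ii) Training **blows up** if every $\varepsilon>0$ admits a time $T$ with the following property. For every $\Lambda$ there is $\eta_0>0$ such that, for all large $m$, with probability at least $1-\varepsilon$,
$$\max_{t\le T/\eta}L(t)>\Lambda\qquad\text{for all }\eta\le\eta_0 .$$

In (ii), the time $T$ does not depend on the level $\Lambda$, and the required width does not depend on $\eta$. Reducing the step size therefore does not prevent blow-up.

Throughout, $(a)_j=a(a+1)\cdots(a+j-1)$, and $\mu$ is the uniform probability measure on the unit sphere of $\mathbb C^d$.

## 3 Optimization Dynamics

For $|\rho|<1$, let $z,z'$ be jointly circular standard complex Gaussians with $\mathbb E z\bar z'=\rho$. Define

$$K(\rho)=\operatorname{Re}\mathbb E\big[\sigma(z)\overline{\sigma(z')}\big]+\beta\operatorname{Re}(\rho)\,\mathbb E[\chi(z)\chi(z')]+\frac{\beta\operatorname{Im}\rho}{4\pi}\sum_{l=1}^r\Delta_l\,\mathbb E[\chi(z')\mid\arg z=\alpha_l],\tag{3}$$

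and set $K(1)=(1+\beta)c_0$. The first two terms form the usual tangent kernel, and the third comes from the jumps. The function $K$ is bounded, and the matrix $\mathbf K=(K(\rho_{ik}))$ is symmetric by Lemma 2 below. Put

$$\gamma=\frac{r\beta}{4\pi^2}.$$

**Theorem 1.** *For any gate and any inputs, the following hold.*

*i) If $\lambda_{\min}(\mathbf K)>\gamma$, then training succeeds for every labeling.*

*ii) Suppose that some $\boldsymbol h\in\mathbb R^N\setminus\{0\}$ and $c>0$ satisfy*
$$y_ih_i\ge0\quad\text{and}\quad y_i(\mathbf K\boldsymbol h)_i\le-(\gamma+c)|h_i|\qquad\text{for all }i.$$
*Then training blows up. In particular, if $\lambda_{\min}(\mathbf K)<-\gamma$, it blows up when the labels are the signs of a bottom eigenvector.*

The idea is as follows. In a bounded time, about $\sqrt m$ neurons cross a ray at each input. Each crossing changes the output by about $1/\sqrt m$, so crossings matter as much as the smooth motion of all $m$ neurons. Their mean effect is the third term of Eq. (3).

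One difficulty remains. When a neuron crosses a ray at $\boldsymbol x_i$, the gradient that it receives from $\boldsymbol x_i$ switches on or off. It may then cross back repeatedly, in a way that depends on its whole history. The next lemma bounds this effect over all histories at once.

Write $\boldsymbol A(t)=\sum_{s<t}\boldsymbol a(s)$ and $\mathbf M=(y_iy_kK(\rho_{ik}))$.

**Lemma 1.** *Fix a training set and $B,\varepsilon>0$. On an event whose probability tends to one as $m\to\infty$, every trajectory of Eq. (2), with arbitrary numbers $a_i(s)\ge0$, satisfies*
$$\big|u_i(t)-u_i(0)-(\mathbf M\boldsymbol A(t))_i\big|\le\gamma A_i(t)+\varepsilon$$
*for all $i$ and all $t$ with $\|\boldsymbol A(t)\|_1\le B$.*

Appendix A proves this lemma.

**Proof of Theorem 1:** Since $\mathbb E u_i(0)^2\le\beta$, there is $U$, independent of $m$, such that $\max_i|u_i(0)|\le U$ with probability at least $1-\varepsilon/2$. We work on this event and on the event of Lemma 1 with additive error $1$. The constant $B$ is chosen below. Let
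$$S_t=\|\boldsymbol A(t)\|_1=\eta\sum_{s<t}L(s).$$

(i) Put $\mathbf Q=\mathbf M-\gamma\mathbf I$, so that $\mathbf Q\succeq\lambda_0\mathbf I$ for some $\lambda_0>0$. Choose $C$ with
$$C\log(2+x)\ge\max\Big\{1,\ \frac{2N}{\lambda_0}\big(\log(2+x)+U+2\big)\Big\}\qquad\text{for all }x\ge0.$$
Let $B=C\log(2+T)$ and
$$\Phi(\boldsymbol A)=\tfrac12\boldsymbol A^\top\mathbf Q\boldsymbol A-(U+1)\sum_iA_i .$$
Whenever $S_s\le B$, Lemma 1 gives $\boldsymbol u(s)\ge\nabla\Phi(\boldsymbol A(s))$ entrywise. In particular $L(s)\le\Lambda_0:=e^{U+1+\|\mathbf Q\|B}$. For $\eta\le\eta_0:=1/(\|\mathbf Q\|\Lambda_0)$, it follows that
$$\Phi(\boldsymbol A(s+1))-\Phi(\boldsymbol A(s))\le\sum_ia_i(s)\big(u_i(s)+1\big).$$

Let $1\le t\le T/\eta$, and suppose inductively that $S_s\le B$ for $s<t$. Sum the last inequality and apply Jensen's inequality with weights $a_i(s)/S_t$. Since $\sum_{s<t}\sum_ia_i(s)e^{u_i(s)}=\eta t$, we obtain
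$$\frac{\lambda_0S_t^2}{2N}-(U+1)S_t\le\Phi(\boldsymbol A(t))\le S_t\Big(\log\frac{\eta t}{S_t}+1\Big).$$
Hence $S_t\le C\log(2+\eta t)\le B$. This closes the induction and proves (i).

(ii) Let $p_i=|h_i|/\|\boldsymbol h\|_1$, so that $\mathbf M\boldsymbol p\le-(\gamma+c)\boldsymbol p$ entrywise. Put
$$P_t=\boldsymbol p^\top\boldsymbol A(t),\qquad b=e^{-U-1}/N,\qquad T=2/(cb).$$
Given $\Lambda$, take $B=\Lambda T$ and $\eta_0=1/(c\Lambda)$.

Suppose that $L(t)\le\Lambda$ for all $t\le T/\eta$. For these $t$ we have $S_t\le B$, and Lemma 1 gives $\boldsymbol p^\top\boldsymbol u(t)\le U+1-cP_t$. By Jensen's inequality,
$$P_{t+1}-P_t=\frac\eta N\sum_ip_ie^{-u_i(t)}\ge\eta b\,e^{cP_t}.$$
Also $c(P_{t+1}-P_t)\le c\eta\Lambda\le1$. Using $1-e^{-x}\ge x/2$ on $[0,1]$, we get
$$e^{-cP_t}-e^{-cP_{t+1}}\ge c\eta b/2=\eta/T .$$
There are more than $T/\eta$ such steps, while the left sides sum to less than one. This is a contradiction. $\square$

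Very small training sets already meet the second condition.

**Proposition 1.** *For zReLU and any $\beta>0$, there is a nonempty open set of four-point input configurations, each of which has a labeling on which training blows up.*

**Proof:** Let $0<\psi<\pi$ with $\psi\ne\pi/2$. As $\rho\to e^{\mathbf i\psi}$, the phase difference of $z$ and $z'$ tends to $\psi$ in probability, and Eq. (3) gives
$$K(\rho)\to(1+\beta)\Big|\frac12-\frac\psi\pi\Big|\cos\psi+\frac\beta{2\pi}\sin\psi\,\operatorname{sgn}\Big(\psi-\frac\pi2\Big).$$
Take inputs close to $e^{\mathbf i\phi}\boldsymbol e_1$ for $\phi=0,\ 2\epsilon,\ \frac\pi2+\epsilon,\ \frac\pi2+3\epsilon$, with $\epsilon$ small. Then $\mathbf K$ is as close as we wish to
$$\begin{pmatrix}a&a&b&b\\a&a&-b&b\\b&-b&a&a\\b&b&a&a\end{pmatrix},\qquad a=\frac{1+\beta}2,\quad b=\frac\beta{2\pi}.$$
The vector $(1,-1,-1,1)$ has Rayleigh quotient $-\beta/(2\pi)<-\beta/\pi^2=-\gamma$. The claim follows from Theorem 1 and the continuity of $K$ on $|\rho|<1$. $\square$

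## 4 Unstable Gates

The second main theorem identifies the gates that have this defect.

**Theorem 2.** *Let $d\ge2$ and $\beta>0$.*

*i) If the gate is open exactly on a half-plane, then $\mathbf K\succeq0$ for every training set.*

*ii) For every other gate there are a function $h(\boldsymbol x)=\operatorname{Re}(x_1^{k+j}\bar x_2^{\,j})$ and constants $\vartheta,c>0$ with the following property. Draw $N$ independent inputs from $\mu$ conditioned on $|h|\ge\vartheta$, and label them by $\operatorname{sgn}h$. For large $N$, with probability at least $1-e^{-cN}$, we have $\lambda_{\min}(\mathbf K)\le-cN$ and training blows up.*

*For $\beta=1$, both zReLU and the one-quadrant gate admit $h(\boldsymbol x)=\operatorname{Re}(x_1^7\bar x_2^{\,2})$.*

The mechanism is visible in a single Fourier mode. The activation is a combination of the functions $ze^{\mathbf in\arg z}=z^{1+n/2}\bar z^{-n/2}$. The $z$-derivative of such a function is $(1+n/2)e^{\mathbf in\arg z}$, whereas backpropagation uses $e^{\mathbf in\arg z}$. The two have opposite signs when $n<-2$. Three lemmas turn this observation into a proof.

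**Lemma 2.** *For $|\rho|<1$,*
$$K(\rho)=\sum_{k,j\ge0}b_{kj}\operatorname{Re}(\rho^k)|\rho|^{2j}.$$
*With $G_{kj}=\Gamma(\frac{k+3}2)^2(\frac{k-1}2)_j^2\big/\big(j!\,(j+k)!\big)$, the coefficients for $k\ge2$ are*
$$b_{kj}=G_{kj}\Big[|c_{k-1}|^2\Big(1+\frac{2\beta(j+k)}{k+1}\Big)+|c_{k+1}|^2\Big(1-\frac{2\beta j}{k-1}\Big)\Big].\tag{4}$$
*The others are $b_{0j}=G_{0j}|c_1|^2(1+2\beta j)$, $b_{10}=(1+\beta)c_0^2+|c_2|^2$, and $b_{1j}=0$ for $j\ge1$. Moreover, $\sum_j|b_{kj}|=O(1/(k+1))$.*

Lemma 2 is proved in Appendix B. To pass from coefficients to eigenvalues, let $V_{kj}$ be the space of real parts of harmonic polynomials that are homogeneous of degree $k+j$ in $\boldsymbol x$ and degree $j$ in $\bar{\boldsymbol x}$. These spaces decompose the real space $L_2(\mu)$ orthogonally [9]. We need the following case of the classical Funk–Hecke formula.

**Lemma 3.** *Let $k,k'\ge0$, not both zero. The integral operator with kernel $\operatorname{Re}(\rho^{k'})|\rho|^{2j'}$, where $\rho=\boldsymbol x^\top\bar{\boldsymbol x}'$, vanishes on $V_{kj}$ unless $k'=k$ and $j'=j+n$ with $n\ge0$. In that case it acts as multiplication by*
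$$\frac{(k+j+n)!\,(j+n)!}{2\,n!\,(d)_{k+2j+n}}.$$

**Proof:** Let $H$ be harmonic of bidegree $(p,q)$, and let $\boldsymbol g\sim\mathcal{CN}(0,\mathbf I)$. Apply Wick's formula to $\mathbb E[(\boldsymbol x^\top\bar{\boldsymbol g})^P(\bar{\boldsymbol x}^\top\boldsymbol g)^QH(\boldsymbol g)]$. Pairings inside $H$ contribute zero by harmonicity. The remaining pairings require $P-p=Q-q=n\ge0$, and they sum to $P!\,Q!\,H(\boldsymbol x)/n!$. Divide by $\mathbb E\|\boldsymbol g\|^{2(P+q)}=(d)_{P+q}$ to pass to the sphere. The factor $1/2$ comes from the real part in the kernel. $\square$

**Lemma 4.** *Unless the gate is a half-plane, some $k\ge2$ satisfies $(k-1)|c_{k-1}|^2<(k+1)|c_{k+1}|^2$.*

**Proof:** Let $E_n=|\sum_l\Delta_le^{-\mathbf in\alpha_l}|^2$. If no such $k$ exists, Eq. (1) gives $E_{n+2}/(n+2)\le E_n/n$ for all $n\ge1$.

By simultaneous approximation, there are integers $n_s\to\infty$ with $e^{\mathbf in_s\alpha_l}\to1$ for all $l$. Then $E_{n+n_s}\to E_n$, so $E_{n+2}\le E_n$ for every $n\in\mathbb Z$. Since $E_{-n}=E_n$, equality holds throughout. Thus the sequence
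$$E_n=\sum_{l,l'}\Delta_l\Delta_{l'}e^{-\mathbf in(\alpha_l-\alpha_{l'})}$$
has period two. By linear independence of characters, every angular difference other than $0$ and $\pi$ has total coefficient zero.

Let $g$ be the shortest arc between consecutive rays. Every pair with difference $g$ is consecutive and contributes $\Delta_l\Delta_{l'}=-1$. Hence $g=\pi$, and the gate is a half-plane. $\square$

**Proof of Theorem 2:** The bracket in Eq. (4) is affine in $j$ and nonnegative at $j=0$. Its slope has the sign of $(k-1)|c_{k-1}|^2-(k+1)|c_{k+1}|^2$.

(i) For a half-plane, $|c_n|^2=(\pi n)^{-2}$ for odd $n$, and $c_n=0$ for even $n\neq0$. So all $b_{kj}$ are nonnegative. Letting $\rho\uparrow1$ along the reals shows that the series also holds at $\rho=1$. Each term is a positive semidefinite kernel by the Schur product theorem.

(ii) Take $k$ from Lemma 4, and take $j$ such that $b_{kj}\le0$ and $b_{kj'}<0$ for all $j'>j$. For the two quadrant gates with $\beta=1$, we have $c_4=0\ne c_6$, so $(k,j)=(5,2)$ works.

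The series of Lemma 2 can be integrated termwise, because $\mathbb E|\rho|^n\le2/(n+2)$ for $d\ge2$. Since $h\in V_{kj}$, Lemma 3 gives $\lambda>0$ such that
$$\int K(\boldsymbol x^\top\bar{\boldsymbol x}')h(\boldsymbol x')\,d\mu(\boldsymbol x')=-\lambda h(\boldsymbol x).$$
Choose $\vartheta>0$ with $\mu(|h|<\vartheta)\le\min\{\frac12,\lambda/(4\sup|K|)\}$. Whenever $|h(\boldsymbol x)|\ge\vartheta$,
$$\operatorname{sgn}h(\boldsymbol x)\int_{|h|\ge\vartheta}K(\boldsymbol x^\top\bar{\boldsymbol x}')h(\boldsymbol x')\,d\mu(\boldsymbol x')\le-\tfrac34\lambda|h(\boldsymbol x)|.$$
Normalizing the restricted measure preserves this bound.

Put $h_i=h(\boldsymbol x_i)$. Apply Hoeffding's inequality conditionally on $\boldsymbol x_i$, with deviation $\lambda\vartheta/4$, and take a union bound. Except with exponentially small probability,
$$y_i(\mathbf K\boldsymbol h)_i\le-\Big(\frac{\lambda(N-1)}2-K(1)\Big)|h_i|\qquad\text{for all }i.$$
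This bounds the Rayleigh quotient of $\boldsymbol h$, and Theorem 1(ii) applies for large $N$. $\square$

The network has enough capacity for these tasks. If the hidden weights are frozen, Lemma 1 holds by the law of large numbers, with $\gamma=0$ and only the first term of Eq. (3). The series of that term is obtained by setting $\beta=0$ in Lemma 2. Its coefficients are nonnegative, and positive in arbitrarily high degree. The Gram matrices of the monomials tend to $\mathbf I$ as the degree grows, so the kernel matrix is positive definite. The proof of Theorem 1(i) then shows that *training the output layer alone succeeds on every training set*.

## 5 Critical Sample Size

We finally determine how many random inputs it takes to destabilize a standard complex-reaction network.

**Theorem 3.** *Take zReLU with $\beta=1$, and draw $N=N(d)$ independent inputs from $\mu$. With probability tending to one as $d\to\infty$:*

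*i) if $N\le d^{10}/2100$, training succeeds for all $2^N$ labelings;*

*ii) if $N\ge d^{10}/250$, training blows up for some labeling.*

We use the known principle that, in high dimension, the high-degree part of a kernel acts on a sample as a multiple of the identity [4, 5]. Here that multiple is positive, and it protects small samples.

For zReLU, $c_0=\frac12$ and $|c_n|^2=4/(\pi n)^2$ for $n\equiv2\pmod 4$, while all other $c_n$ vanish. So only odd $k$ occur in Lemma 2. We have $b_{10}=\frac12+\pi^{-2}$, and the following table lists $\pi^2b_{kj}$.

| | $j=0$ | $j=1$ | $j=2$ | $j=3$ |
|---|---|---|---|---|
| $k=3$ | $5/3$ | $1/2$ | $7/30$ | $2/15$ |
| $k=5$ | $1/30$ | $1/90$ | $0$ | $-1/210$ |
| $k=7$ | $11/315$ | $3/70$ | | |
| $k=9$ | $1/630$ | | | |

Adding the coefficients of degree at most nine gives
$$\sum_{k+2j\le9}b_{kj}=\frac12+\frac{128}{35\pi^2}.\tag{5}$$

The first negative coefficient, $b_{53}$, has degree eleven. Because $b_{52}$ vanishes exactly, it already produces a negative eigenvalue on the degree-nine space $V_{52}$. This eigenvalue has order $d^{-10}$, which explains the exponent.

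**Lemma 5.** *In the setting of Theorem 3, if $N/d^{10}\to\alpha\in(0,\infty)$, then*
$$\pi^2\lambda_{\min}(\mathbf K)\to\frac{\pi^2}2-\frac{128}{35}-576\,\alpha\qquad\text{in probability}.$$

The proof is in Appendix C.

**Proof of Theorem 3:** Here $\pi^2\gamma=1$. The limit in Lemma 5 exceeds $1.003$ for $\alpha=1/2100$, and is below $-1.02$ for $\alpha=1/250$. By interlacing, adding inputs cannot increase $\lambda_{\min}(\mathbf K)$. Hence $\lambda_{\min}(\mathbf K)>\gamma$ in case (i) and $\lambda_{\min}(\mathbf K)<-\gamma$ in case (ii), with probability tending to one. Theorem 1 gives both claims. $\square$

## 6 Conclusions

The jumps of zReLU change the training dynamics of wide complex-reaction networks at leading order. They can make gradient descent increase the loss without bound as the width grows, even on data that the output layer alone would fit. Every phase gate other than a half-plane has this defect, and for zReLU on random inputs it appears at $\Theta(d^{10})$ examples.

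Several questions remain. Theorem 1 does not decide the case $|\lambda_{\min}(\mathbf K)|\le\gamma$. This accounts for the gap between the constants in Theorem 3, and it leaves open whether half-plane networks train on every data set. The bad labeling in Theorem 3 depends on the sample, unlike that of Theorem 2. Finally, our results concern one hidden layer and bounded training times, and do not say whether a finite network later recovers.

## Appendix

### A. Proof of Lemma 1

Put $\delta=m^{-1/2}$. The notation $\tilde O$ hides powers of $\log m$ and constants that depend on the data, the gate, $\beta$ and $B$. All estimates are uniform over trajectories. We drop the neuron index. Unprimed weights are initial values, and primed weights are values at step $t$.

**Displacements.** With probability tending to one, every neuron has $|v|+\|\boldsymbol w\|\le\log m$. Step $s$ multiplies this quantity by at most $1+\delta\|\boldsymbol a(s)\|_1$. For large $m$ it therefore stays below $2\log m$, and
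$$|v'-v|+\|\boldsymbol w'-\boldsymbol w\|\le\omega:=2B\delta\log m .$$
The same bound holds at all earlier steps.

Call a neuron *exposed* at $\boldsymbol x_k$ if $z_k=\boldsymbol w^\top\boldsymbol x_k$ is within $\omega$ of a ray. Otherwise its gate at $\boldsymbol x_k$ never changes. Call it *exceptional* if it is exposed at two inputs, or if some $z_k$ is within $\omega$ of two rays.

Each pair $(z_i,z_k)$ with $i\ne k$ is a nondegenerate Gaussian. So a neuron is exposed with probability $O(\omega)$ and exceptional with probability $O(\omega^2)$. By Markov's inequality, with probability tending to one there are $\tilde O(1/\delta)$ exposed neurons and $\tilde O(1)$ exceptional ones.

The change of $f(\boldsymbol x_i)$ is the following sum over neurons:
$$\delta\sum\chi(z_i)\operatorname{Re}(v'z_i'-vz_i)+\delta\sum\big(\chi(z_i')-\chi(z_i)\big)\operatorname{Re}(v'z_i').\tag{6}$$

**The smooth part.** By Eq. (2), a neuron that is nowhere exposed contributes
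$$\delta^2\sum_ky_kA_k\operatorname{Re}\big[\sigma(z_i)\overline{\sigma(z_k)}+|v|^2\chi(z_i)\chi(z_k)\rho_{ik}\big]+\tilde O(\delta^3)$$
to the first sum. For an exposed neuron, both this expression and the true contribution are $\tilde O(\delta^2)$. The total error is $\tilde O(\delta)$. The law of large numbers now gives the first two terms of Eq. (3), and $K(1)$ for $k=i$.

**The jumps.** Only neurons exposed at $\boldsymbol x_i$ enter the second sum of Eq. (6). At total cost $\tilde O(\delta)$, we may discard the exceptional ones and replace $v'z_i'$ by $vz_i$.

For a remaining neuron, the disc of radius $\omega$ about $z_i$ meets exactly one ray, say the $l$-th, and avoids the origin. Write
$$z_i=e^{\mathbf i\alpha_l}(\xi+\mathbf is),\qquad\nu=ve^{\mathbf i\alpha_l},\qquad\kappa=\Delta_l\,\xi\operatorname{Re}\nu,$$
where $\xi>0$. The neuron contributes $\delta\kappa\,(H(s')-H(s))+\tilde O(\delta^2)$, where $H$ is the Heaviside function.

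Its gates at the other inputs never change. Its gate at $\boldsymbol x_i$ equals $\frac12\pm\frac12$ at each step. Hence Eq. (2) gives
$$|s'-s-\delta p(\boldsymbol A)|\le\delta q(\boldsymbol A)+\tilde O(\delta^2),$$
where
$$p(\boldsymbol A)=\operatorname{Im}\Big[\bar\nu\Big(\tfrac12y_iA_i+\sum_{k\ne i}y_kA_k\chi(z_k)\rho_{ik}\Big)\Big],\qquad q(\boldsymbol A)=\tfrac12|\operatorname{Im}\nu|A_i .$$

Fix $0<\zeta\le B/2$ and a finite $\zeta$-net of $\{\boldsymbol A\ge0:\|\boldsymbol A\|_1\le B\}$ in the $\ell_1$ norm. Let $\boldsymbol A^\circ$ be a net point nearest to $\boldsymbol A$. Put $p=p(\boldsymbol A^\circ)$ and $q=q(\boldsymbol A^\circ)+\zeta(1+|v|)$.

For large $m$ we have $|s'-s-\delta p|<\delta q$. Since $H$ is monotone, $\delta\kappa\,(H(s')-H(s))$ lies between
$$W^\pm=\delta\kappa\,\mathbf 1\{\xi>0\}\big[H\big(s+\delta p\pm\delta q\operatorname{sgn}\kappa\big)-H(s)\big],$$
whatever value the gate takes on the ray.

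Define $W^\pm$ by this formula for every neuron and every $l$. On our event, it vanishes unless $z_i$ is within $\omega$ of the $l$-th ray, and exceptional neurons contribute $\tilde O(\delta)$ in total. It therefore suffices to estimate the sums of $W^\pm$ over all neurons. For a fixed net point, these variables depend only on the initialization, and they are independent and identically distributed.

For $k\ne i$, write $z_k=\bar\rho_{ik}z_i+g_k$, where the $g_k$ are nondegenerate Gaussians independent of $z_i$. The pair $(\xi,s)$ has density $\pi^{-1}e^{-\xi^2-s^2}$. Substitute $s=\delta s_1$. The integrand then vanishes unless $|s_1|=O(1+|v|)$, and each $\chi(z_k)$ converges almost surely to its value at $s=0$. Dominated convergence gives
$$m\,\mathbb EW^\pm\to\mathbb E\int_0^\infty\big(\kappa p\pm|\kappa|q\big)\Big|_{s=0}\frac{e^{-\xi^2}}\pi\,d\xi,\qquad m\,\mathbb E(W^\pm)^2=O(\delta).$$

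The density of $|z_i|$ is $2\xi e^{-\xi^2}$. Moreover, for $G\in\mathbb C$,
$$\mathbb E[\operatorname{Re}\nu\operatorname{Im}(\bar\nu G)]=\tfrac\beta2\operatorname{Im}G,\qquad\mathbb E|\operatorname{Re}\nu\operatorname{Im}\nu|=\frac\beta\pi .$$
So the limit equals
$$\frac{\beta\Delta_l}{4\pi}\sum_{k\ne i}y_kA_k^\circ\operatorname{Im}(\rho_{ik})\,\mathbb E[\chi(z_k)\mid\arg z_i=\alpha_l]\ \pm\ \frac{\beta A_i^\circ}{4\pi^2}+O(\zeta).$$

Chebyshev's inequality applies simultaneously to the finitely many choices of $i$, $l$ and $\boldsymbol A^\circ$. Summing over $l$ yields the third term of Eq. (3), with error at most $\gamma A_i+O(\zeta)+o(1)$. Choose $\zeta$ small and multiply by $y_i$. $\square$

### B. Proof of Lemma 2

Let $\Theta=\arg z-\arg z'$, which has a smooth density for $|\rho|<1$. Put
$$\varphi_n=\mathbb Ee^{\mathbf in\Theta},\qquad\psi_n=\mathbb E\big[|zz'|e^{\mathbf in\Theta}\big].$$
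The phase of $z$ is uniform and independent of $(|z|,|z'|,\Theta)$. Hence
$$\mathbb E\big[\sigma(z)\overline{\sigma(z')}\big]=\sum_n|c_n|^2\psi_{n+1},\qquad\mathbb E[\chi(z)\chi(z')]=\sum_n|c_n|^2\varphi_n .$$
Also $\mathbb E[\chi(z')\mid\arg z=\alpha]=\sum_n\bar c_ne^{-\mathbf in\alpha}\varphi_n$. By Eq. (1), the sum over $l$ in Eq. (3) equals $2\pi\mathbf iX$, where $X=\sum_nn|c_n|^2\varphi_n$. This $X$ is purely imaginary, so $\mathbf iX\operatorname{Im}\rho=\operatorname{Re}(\rho X)$. Therefore
$$K(\rho)=\operatorname{Re}\sum_{n\in\mathbb Z}|c_n|^2\Big[\psi_{n+1}+\beta\Big(1+\frac n2\Big)\rho\,\varphi_n\Big].\tag{7}$$

The moments are classical, and we recall their computation. The density of $(z,z')$ is
$$\frac1{\pi^2(1-|\rho|^2)}\exp\Big(-\frac{|z|^2+|z'|^2-\rho\bar zz'-\bar\rho z\bar z'}{1-|\rho|^2}\Big).$$
Expand the two cross terms and integrate in polar coordinates. For $s\in\{0,1\}$ and $k\ge0$, this gives
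$$\begin{aligned}\mathbb E\big[|zz'|^se^{\mathbf ik\Theta}\big]&=(1-|\rho|^2)^{s+1}\rho^k\sum_j\frac{\Gamma(j+\frac{k+s}2+1)^2}{j!\,(j+k)!}|\rho|^{2j}\\&=\Gamma\big(\tfrac{k+s}2+1\big)^2\rho^k\sum_j\frac{(\frac{k-s}2)_j^2}{j!\,(j+k)!}|\rho|^{2j},\end{aligned}$$
where the second line is Euler's transformation of ${}_2F_1$.

Thus $\psi_k=\overline{\psi_{-k}}=\sum_jG_{kj}\rho^k|\rho|^{2j}$, and
$$\rho\,\varphi_{k-1}=\sum_j\frac{4(j+k)}{(k+1)^2}G_{kj}\rho^k|\rho|^{2j}\quad(k\ge1),\qquad\overline{\rho\,\varphi_{-k-1}}=\sum_j\frac{4j}{(k-1)^2}G_{kj}\rho^k|\rho|^{2j}\quad(k\ne1).$$
Collecting the terms $n=k-1$ and $n=-k-1$ of Eq. (7) gives the stated coefficients. For $k=0$ these are a single term. For $k=1$, the factor $1+n/2$ vanishes at $n=-2$.

The series of each $\varphi_n$ and $\psi_n$ has nonnegative coefficients. They sum to at most one, since $|\varphi_n|,|\psi_n|\le1$. Together with $c_n=O(1/|n|)$, this gives $\sum_j|b_{kj}|=O(1/(k+1))$. $\square$

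### C. Proof of Lemma 5

We use two consequences of [12, Theorems 5.41 and 5.62]. Let $\boldsymbol\phi_1,\dots,\boldsymbol\phi_N\in\mathbb R^D$ be independent and isotropic, with $\|\boldsymbol\phi_i\|^2=D$ almost surely.

(a) If $D\log D=o(N)$, then $\|\frac1N\sum_i\boldsymbol\phi_i\boldsymbol\phi_i^\top-\mathbf I\|\to0$ in probability.

(b) Let $\mathbf Z=(\boldsymbol\phi_i^\top\boldsymbol\phi_{i'}/D)$. If $N\le D$ and $\log N\cdot\mathbb E\max_i\sum_{i'\ne i}\mathbf Z_{ii'}^2\to0$, then $\mathbb E\|\mathbf Z-\mathbf I\|\to0$.

Below, $o(1)$ for matrices means convergence to zero in operator norm, in probability.

**Truncation.** For two independent inputs, $\Pr(|\rho|^2>s)=(1-s)^{d-1}$. So, outside an event of probability $O(d^{-20})$,
$$\max_{i\ne i'}|\rho_{ii'}|^2\le\frac{40\log d}{d-1}.\tag{8}$$
Let $P$ be the part of the series of Lemma 2 with $k+2j\le19$. Only odd degrees occur, so $K-P=O(|\rho|^{21})$ near zero. Since $N(\log d/d)^{21/2}\to0$ and $K(1)=1$, bounding row sums gives
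$$\mathbf K=\big(P(\rho_{ii'})\big)+(1-P(1))\mathbf I+o(1).$$

**Harmonic expansion.** For odd $k$, let
$$D_{kj}=\dim V_{kj}\sim \frac{2d^{k+2j}}{(k+j)!\,j!}.$$
Let $Z_{kj}$ be the reproducing kernel of $V_{kj}$ divided by $D_{kj}$. It equals one on the diagonal, and $|Z_{kj}|\le1$. Lemma 3 gives
$$\operatorname{Re}(\rho^k)|\rho|^{2j}=(1+o(1))Z_{kj}+\sum_{n=1}^jO(d^{-n})Z_{k,j-n},\tag{9}$$
with coefficients independent of $\rho$. It follows that
$$P=\sum_{k+2j\le19}\lambda_{kj}D_{kj}Z_{kj},\qquad\lambda_{kj}D_{kj}\to b_{kj}.$$

For large $d$, all $\lambda_{kj}$ of degree at most nine are nonnegative except $\lambda_{52}$. Indeed, $\lambda_{1j}=0$ for $j\ge1$, and the other limits $b_{kj}$ are positive by Section 5. For the exception, $b_{52}=0$, and Lemma 3 gives
$$\lambda_{52}\sim b_{53}\,\frac{8!\,3!}{2d^{10}}=-\frac{576}{\pi^2d^{10}}.$$

**High degrees.** Induction on $j$ in Eq. (9) gives $|Z_{kj}|\le C(|\rho|+d^{-1/2})^{k+2j}$. If $k+2j\ge11$, then $N\le D_{kj}$ for large $d$, and Eq. (8) yields
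$$\mathbb E\max_i\sum_{i'\ne i}Z_{kj}(\rho_{ii'})^2=O\Big(N\Big(\frac{\log d}d\Big)^{11}+Nd^{-20}\Big)=o\Big(\frac1{\log N}\Big).$$
By (b), the Gram matrix of each such $Z_{kj}$ is $\mathbf I+o(1)$.

**Low degrees.** Choose orthonormal bases of the spaces $V_{kj}$ with $k$ odd and $k+2j\le9$. Let $\mathbf F$ be the matrix whose $i$-th row lists their values at $\boldsymbol x_i$, and let $\boldsymbol\Lambda$ be the diagonal matrix of the corresponding $\lambda_{kj}$. The previous steps and Eq. (5) give
$$\mathbf K=\mathbf F\boldsymbol\Lambda\mathbf F^\top+\Big(\frac12-\frac{128}{35\pi^2}\Big)\mathbf I+o(1).$$

The matrix $\mathbf F$ has $O(d^9)$ columns, so (a) gives $\mathbf F^\top\mathbf F/N=\mathbf I+o(1)$. Hence
$$\lambda_{\min}(\mathbf F\boldsymbol\Lambda\mathbf F^\top)\ge\lambda_{52}\|\mathbf F\|^2=(1+o(1))N\lambda_{52}.$$

For the reverse inequality, let $\boldsymbol e$ be a coordinate vector belonging to $V_{52}$, and put $\boldsymbol h=\mathbf F(\mathbf F^\top\mathbf F)^{-1}\boldsymbol e$. Then $\mathbf F^\top\boldsymbol h=\boldsymbol e$ and $\|\boldsymbol h\|^2=(1+o(1))/N$. So the Rayleigh quotient of $\boldsymbol h$ for $\mathbf F\boldsymbol\Lambda\mathbf F^\top$ is $(1+o(1))N\lambda_{52}$. Since $N\lambda_{52}\to-576\alpha/\pi^2$, the lemma follows. $\square$
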